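# A Tight Communication Lower Bound for Feature Selection by Iterated Ridge Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterated ridge regression selects features by repeatedly fitting a ridge model and discarding the features of smallest weight. Akavia, Galili, Shaul, Weiss and Yakhini (PoPETs 2024) gave a privacy-preserving protocol for it, in which each of $m$ data owners uploads an encrypted $d\times d$ Gram matrix. Selection depends only on the order of the weights, so one may hope to upload much less than these matrices.

We rule this out in the worst case. If Gram entries have $L$ bits, then finding the selected features with probability $2/3$ requires a total upload of $\Omega(md^2L)$ bits, which is optimal. We assume that $L\ge100\log(md)$, that each owner has at least $40d$ records, and that the regularization does not dominate the data. The bound holds for every elimination schedule, on well-conditioned data, with unlimited interaction and no privacy requirement, even when a single feature is selected. If kept and discarded weights always differ by at least $2^{-t}$, where $t\ge100\log(md)$, then for geometric schedules the optimal upload on such data, without privacy, is $\Theta(md\min\{t,dL\})$. The proof also shows that the sign of a nonzero $d\times d$ determinant with $L$-bit entries has randomized communication complexity $\Theta(d^2L)$, for $L\ge20\log d$.

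## KEYWORDS

Feature selection, sparse linear regression, privacy preserving machine learning, communication complexity, lower bounds

## 1 INTRODUCTION

Institutions that pool their records to train a model often want it to use few features, since each feature must be measured whenever the model is applied. Recursive feature elimination [9] is a standard way to obtain such a model. Its ridge regression version, *Iterated Ridge (IR)*, solves a linear system on the surviving features, removes those of smallest absolute weight, and repeats.

Akavia et al. [2] designed SIR, a protocol that computes IR privately with two non-colluding servers. Each data owner sends $\Theta(d^2)$ encrypted elements of a ring $\mathbb Z_N$. If $L$ is the bit length of an entry of her Gram matrix, then $\log N=\Theta(dL)$ in the parameter range studied here. She therefore uploads $\Theta(d^3L)$ bits, before ciphertext expansion.

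SIR rests on the observation that ranking features does not require the model $A^{-1}\vec b$ itself. It suffices to compare the entries of the integer vector $\mathrm{adj}(A)\vec b$. This raises the question of how much cheaper ranking can be than solving. The exact dense model has $\Theta(d^2L)$ bits, whereas one selected feature has $\log d$ bits, so output length gives no useful lower bound. Two further facts suggest that large savings might be possible. On well-conditioned data, gradient descent approximates the model with communication nearly linear in $d$. Also, whether two weights are *exactly tied* can be decided modulo one small random prime, with $O(d^2\log(dL))$ bits per owner.

We show that, nevertheless, selection costs as much as sending all the Gram matrices in full.

### 1.1 Our Contribution

Our results on IR assume $d\ge3200$, $L\ge100\log(md)$, at least $40d$ records per owner, and a regularization parameter of at most $n/100$ for $n$ records normalized to $[-1,1]$. We have not optimized these constants.

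**Optimal upload.** Every protocol that finds the features selected by IR has worst-case total upload $\Omega(md^2L)$. This holds for every target sparsity and every elimination schedule, including one-step truncation. Messages from the servers are free, and the hard inputs have condition number at most 10. Generic secure computation matches the bound. Thus, apart from ciphertext expansion, the upload of SIR can be reduced by a factor of $\Theta(d)$ and no more.

**Dependence on the margin.** Suppose that kept and discarded weights always differ by at least $2^{-t}$, with $t\ge100\log(md)$. We prove a lower bound of $\Omega(md\min\{t,dL\})$. For well-conditioned local data and geometrically shrinking feature sets, this is matched by a non-private protocol.

**The sign of a determinant.** Suppose that Alice and Bob each hold half the rows of a nonsingular $d\times d$ matrix of $L$-bit integers, with $L\ge20\log d$. Finding the sign of its determinant takes $\Theta(d^2L)$ bits, even with randomness.

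### 1.2 Comparison to Prior Work

Several lower bounds concern protocols that output a solution vector. Tsitsiklis and Luo [16] and Alistarh and Korhonen [3] treat approximate minimizers of sums of quadratics. For row-partitioned least squares, Vempala, Wang and Woodruff [17] prove $\widetilde\Omega(md^2L)$ for deterministic protocols and $\widetilde\Omega(d^2L+md)$ for randomized ones. The $d^2L$ term of their randomized bound comes from the length of the output. Our bound is $\Omega(md^2L)$ for randomized protocols, and already applies to one output bit.

The closest result for a decision problem is due to Ghadiri et al. [8]. They prove $\Omega(mdL)$ for feasibility of linear programs, for protocols with $O(L/\log L)$ rounds per party. In constant dimension they need no restriction on rounds. Lower bounds of $\Omega(L)$ for signs of bilinear expressions in constant dimension appear in [1, 10].

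For determinants, Chu and Schnitger [7] prove a deterministic $\Omega(d^2L)$ bound for singularity. Sun and Wang [15] prove a randomized $\Omega(d^2\log p)$ bound over $\mathbb F_p$. Over the integers, randomized singularity testing costs only $O(d^2\log(dL))$ bits by hashing [17]; see [18] for a recent study of that problem. Hence a reduction from singularity cannot give our dependence on $L$. Childs [6] bounds the number of quantum matrix-vector queries needed for the sign of a real determinant, which is a different model. We know of no earlier randomized $\Omega(d^2L)$ communication bound for this sign.

### 1.3 Paper Organization

Section 2 outlines the proof. Sections 3–4 fix notation and the model, and Section 5 states the results. Section 6 proves a two-party lower bound, and Section 7 builds the hard datasets. Sections 8 and 9 prove the lower and upper bounds for IR. Section 10 concludes.

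## 2 OVERVIEW OF OUR TECHNIQUES

### 2.1 Many Signs in One Determinant

Alice holds $k$ integer vectors $x_i$ of dimension $h$, and Bob holds $k$ such vectors $y_i$. Their entries have $\log B$ bits. Deciding on which side of a threshold one inner product $x_i\cdot y_i$ falls costs $\Omega(h\log B)$ bits. We want the product of $k$ such signs to be the sign of one determinant. A block-diagonal construction would need dimension $kh$, and would gain nothing.

Instead we use the $k\times k$ matrix of all inner products $x_i\cdot y_j$, which arises as a Schur complement in dimension $k+h$. We *publish* its entries above the diagonal, together with the thresholds. Subtracting the published values leaves a triangular matrix whose determinant has the desired sign.

Publishing reveals $O(k^2\log B)$ bits, a small fraction of $kh\log B$ when $k$ is a small fraction of $h$. It also correlates the players' inputs. However, once $x_1,\dots,x_{i-1}$ and $y_{i+1},\dots,y_k$ are fixed, every published value other than the $i$-th threshold depends on only one player's remaining vectors. This permits a direct-sum argument.

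### 2.2 From a Sign to a Selected Feature

We place the triangular matrix next to the diagonal of a nearly scalar linear system. The product of signs then decides which of two almost tied features $p,q$ survives the first iteration. These two features are correlated, so removing either raises the other's weight by about one half. The survivor is then the heaviest feature in all later iterations.

Finally, we realize the system by legal records. Random shares of zero hide which two data owners play Alice and Bob, and this gives the factor $m$.

### 2.3 Comparison to Prior Techniques

Conditioning on a prefix of one input and a suffix of the other follows Barak et al. [4]. Discarding a part of small $\ell_1$ norm before bounding discrepancy is the idea of the generalized discrepancy method [12]. Discrepancy-type bounds were related to information in [5, 11], and Fourier analysis was applied to signs of bilinear forms in [1, 10]. The passage to $m$ parties is a symmetrization in the style of [14]. Our upper bounds use known methods [3, 16, 19]. What we add is the published triangle, its analysis, and its embedding into IR.

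## 3 PRELIMINARIES

**Notation.** Logarithms are binary, and $[B]=\{1,\dots,B\}$. The unit vector of coordinate $a$ is $\vec\delta_a$. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Restrictions to an index set $F$ are written $A_F$ and $\vec b_F$.

**Information.** We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information. We use the chain rule, and the fact that $\mathrm I(\alpha;\beta\mid\gamma)\le\mathrm I(\alpha;\beta\mid\gamma,\gamma')$ whenever $\alpha$ and $\gamma'$ are independent given $\gamma$.

**Fact 3.1 (Large sieve [13]).** If the reals $\alpha_r$ are pairwise at distance at least $\eta$ modulo 1, then for all complex $c_1,\dots,c_B$,
$$\sum_r\Big|\sum_{b=1}^Bc_be^{2\pi \mathrm i b\alpha_r}\Big|^2\le(B+\eta^{-1})\sum_b|c_b|^2 .$$

**Fact 3.2.** For integers $a\ge0$ and $P\ge1$, the number $a$ is a sum of at most $a/P^2+4$ squares of integers in $[0,P]$.

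This follows by applying Lagrange's four-square theorem to $a\bmod P^2$.

## 4 PROBLEM STATEMENT

**Inputs.** As in [2], data in $[-1,1]$ with $\ell$ decimal digits is scaled by $P=10^\ell$. Each of $m$ data owners holds $n_0$ records $r\in\{-P,\dots,P\}^{d+1}$, whose last coordinate is the response. The statistics of owner $j$ are the following sums over her records:
$$A^j_{ab}=\sum_r r_ar_b,\qquad b^j_a=\sum_r r_ar_{d+1}\qquad(a,b\in[d]).$$
They are bounded in absolute value by $Q=n_0P^2$, and we put $L=\log Q$. For a public integer $\lambda$, let $A=\sum_jA^j+\lambda I$ and $\vec b=\sum_j\vec b^j$. The ridge model on $F\subseteq[d]$ is $\vec w_F=A_F^{-1}\vec b_F$.

All our statements about IR assume
$$m\ge2,\quad d\ge3200,\quad n_0\ge40d,\quad L\ge100\log(md),\quad 0\le\lambda\le mQ/100. \tag{1}$$

**Iterated ridge.** A *schedule* is a public sequence $d=d_0>d_1>\dots>d_T=s\ge1$ with $T\ge1$. IR starts from $F_0=[d]$, and lets $F_{r+1}$ consist of the $d_{r+1}$ features of largest absolute weight in $\vec w_{F_r}$. It outputs $F_T$ and $\vec w_{F_T}$.

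The *work* of the schedule is $W=\sum_{r<T}d_r$. Truncation has $W=d$. SIR removes a constant fraction of the features until a threshold $\mathsf{thr}$ is reached, and then one feature at a time, so it has $W=O(d+\mathsf{thr}^2)$.

**Definition 4.1.** An input is *balanced* if, for every $j$, the eigenvalues of $A^j+(\lambda/m)I$ lie in $[Q/50,Q/5]$. It has *margin* $\gamma$ if, in every iteration, each kept feature exceeds each removed feature in absolute weight by at least $\gamma$. The set of balanced inputs with margin $2^{-t}$ is denoted $\mathcal T_t$.

On $\mathcal T_t$ the data matrix has full rank, every $A_F$ has condition number at most 10, and no rule for breaking ties is needed.

**Protocols.** Data owners write bits on a board that everyone sees. The board and the public coins determine who writes next, when the protocol ends, and its output. The *upload* is the total number of bits written. A protocol *selects on* $\mathcal T$ if it outputs $F_T$ with probability at least $2/3$ on every input in $\mathcal T$.

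Lower bounds in this model apply to protocols with private channels, input-independent setup, and servers that have no input and learn the output. Indeed, after all randomness is made public, the servers' messages are functions of the board and the coins. In particular, they apply to every secure iterated ridge implementation in the sense of [2, Definition 4.1] whose admissible inputs include $\mathcal T$.

## 5 MAIN RESULTS

**Theorem 5.1 (Upload complexity of IR).** *Assume (1), fix any schedule, and let $t\ge100\log(md)$.*

***Lower bound.*** *Every protocol that selects on $\mathcal T_t$ has expected upload $\Omega(md\min\{t,dL\})$ on some input in $\mathcal T_t$.*

***Upper bounds.***

*(a) IR can be computed with upload $O(md^2L)$ on all inputs on which it is defined. Assuming oblivious transfer, this can be done with two servers, privately against a semi-honest adversary controlling one server and any set of data owners.*

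*(b) A deterministic, non-private protocol selects on $\mathcal T_t$ with upload $O(mWt)$.*

*All implied constants are absolute.*

*Proof.* See Sections 8 and 9. □

Taking $t=dL$ shows that, without a margin promise, the optimal upload is $\Theta(md^2L)$ for every schedule. When $W=O(d)$, the optimal upload on $\mathcal T_t$ is $\Theta(md\min\{t,dL\})$.

**Theorem 5.2 (Sign of the determinant).** *Let $d\ge3200$ be even and $L\ge20\log d$. Alice and Bob each hold $d/2$ rows of a nonsingular $d\times d$ integer matrix with entries of absolute value at most $2^L$. The public-coin communication complexity of the sign of its determinant, with error $1/3$, is $\Theta(d^2L)$.*

The proof is at the end of Section 6.

*Remark 5.3 (Ties are cheaper than order).* Let $\vec z=\mathrm{adj}(A)\vec b$. Features $p,q$ are tied in the first iteration exactly when $z_p^2-z_q^2=0$. Under (1) this integer has $O(dL)$ bits. It can therefore be tested with bounded error modulo a random prime of $O(\log(dL))$ bits, using upload $O(md^2\log(dL))$. Our proof shows that finding its sign requires $\Omega(md^2L)$.

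## 6 THE TRIANGULAR SIGN PROBLEM

**Definition 6.1.** An instance of $\mathsf{TS}(k,h,B)$ is sampled from the following independent variables, for $i\in[k]$:

- vectors $x_i,y_i$, uniform in $[B]^h$;
- a uniform sign $\sigma_i\in\{\pm1\}$;
- a magnitude $|e_i|$, which is a sum of $h$ independent uniform elements of $[B]$.

Put $e_i=\sigma_i|e_i|$, and define the upper triangular matrix $Z$ by
$$Z_{ij}=x_i\cdot y_j\quad(i<j),\qquad Z_{ii}=x_i\cdot y_i-e_i .$$
Alice receives $X=(x_1,\dots,x_k)$, Bob receives $Y=(y_1,\dots,y_k)$, and both receive $Z$. They must output $\prod_i\sigma_i$.

**Theorem 6.2.** *Let $h\ge1600k$ and $B\ge10^8h^2$. Every protocol for $\mathsf{TS}(k,h,B)$ with average error at most $0.4$ communicates at least $kh\log B/400$ bits in the worst case.*

Let $\nu$ be the law of $|e_i|$, and define functions on $\mathbb Z$ by
$$\rho(e)=\tfrac12\big(\nu(e)+\nu(-e)\big),\qquad\tau(e)=\tfrac12\big(\nu(e)-\nu(-e)\big).$$
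Then $\rho$ is the law of $e_i$. Since $\nu$ is supported on $[1,hB]$, we have $|\tau|=\rho$. The proof of the theorem uses the following lemma.

**Lemma 6.3.** *If $B\ge10^8h^2$, then $\tau=\tau_0+\tau_1$, where $\|\tau_0\|_1\le1/100$ and, for all $z\in\mathbb Z$ and $f,g:[B]^h\to[-1,1]$,*
$$\big|\mathbb E_{x,y}\,f(x)g(y)\,\tau_1(x\cdot y-z)\big|\le B^{-h/8}.$$
*Here $x,y$ are independent and uniform in $[B]^h$.*

*Proof.* Write $\hat\tau(\theta)=\sum_e\tau(e)\exp(-2\pi\mathrm i e\theta)$ for $|\theta|\le1/2$, and set $\theta_0=B^{-3/2}$. Let $\chi$ be the continuous function that equals 1 for $|\theta|\le\theta_0$, equals 0 for $|\theta|\ge2\theta_0$, and is linear in between. Define $\tau_0$ by $\hat\tau_0=\hat\tau\chi$, and put $\tau_1=\tau-\tau_0$.

*The norm of $\tau_0$.* We have $\hat\tau(0)=0$ and $|\hat\tau'|\le2\pi hB$. On the support of $\chi$, which has length $4\theta_0$, it follows that $|\hat\tau_0|\le4\pi hB\theta_0$ and, almost everywhere, $|\hat\tau_0'|\le6\pi hB$. Parseval's identity gives
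$$\sum_e|\tau_0(e)|^2\le64\pi^2h^2B^2\theta_0^3,\qquad\sum_ee^2|\tau_0(e)|^2\le36h^2B^2\theta_0 .$$
Moreover, $\sum_e(1+\theta_0^2e^2)^{-1}\le1+\pi/\theta_0\le4/\theta_0$. By Cauchy–Schwarz,
$$\|\tau_0\|_1^2\le4(64\pi^2+36)h^2B^2\theta_0^2\le2700\,h^2/B<10^{-4}.$$

*The correlation of $\tau_1$.* By Fourier inversion, it suffices to prove that for $\theta_0\le|\theta|\le1/2$,
$$|\hat\tau(\theta)|\cdot\big|\mathbb E\,f(x)g(y)\exp(2\pi\mathrm i\theta\,x\cdot y)\big|\le B^{-h/8}.$$
Both factors are at most 1, and by conjugation we may take $\theta>0$. If $\theta\ge B^{-1/2}$, then $|\hat\tau(\theta)|\le|\hat\nu(\theta)|\le(2B\theta)^{-h}\le B^{-h/2}$.

Otherwise, let $G=(\exp(2\pi\mathrm i\theta ab))_{a,b\in[B]}$. The second factor equals $B^{-2h}|f^TG^{\otimes h}g|$, which is at most $(\|G\|/B)^h$. Split the rows of $G$ into at most $2\theta B+1$ blocks, each of at most $\lfloor1/\theta\rfloor$ consecutive rows. Within a block, the numbers $\theta a$ are $\theta$-separated modulo 1. Fact 3.1 gives
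$$\|G\|^2\le(2\theta B+1)(B+1/\theta)=2\theta B^2+3B+1/\theta\le6B^{3/2}\le B^{7/4}.$$
Hence $(\|G\|/B)^h\le B^{-h/8}$. □

*Proof of Theorem 6.2.* Fix the coins to obtain a deterministic protocol of cost $C$ and error at most $0.4$. Extend the players' behavior arbitrarily to inputs that cannot occur. For each value of $Z$, the transcripts then partition all pairs $(X,Y)$ into rectangles. Let $\Pi$ be the transcript.

**Step 1: choosing an index.** Let $\Omega=(Z,\Pi,\sigma_1,\dots,\sigma_k)$. Each entry of $Z$ takes at most $B^3$ values, so
$$\mathrm H(\Omega)\le C+4k^2\log B. \tag{2}$$
Put $U_i=(x_{<i},y_{>i})$ and $I_i=\mathrm I(x_i,y_i;\Omega\mid U_i)$. The $2k$ vectors are independent, and therefore
$$I_i=\mathrm I(y_i;\Omega\mid U_i)+\mathrm I(x_i;\Omega\mid U_i,y_i)\le\mathrm I(y_i;\Omega\mid X,y_{>i})+\mathrm I(x_i;\Omega\mid Y,x_{<i}).$$
By the chain rule, $\sum_iI_i\le\mathrm I(Y;\Omega\mid X)+\mathrm I(X;\Omega\mid Y)\le2\mathrm H(\Omega)$. Fix $i$ with
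$$I_i\le2\mathrm H(\Omega)/k. \tag{3}$$
Let $\Omega'$ be $\Omega$ with $\sigma_i$ omitted. The output times $\prod_{j\ne i}\sigma_j$ is a function of $\Omega'$, and it equals $\sigma_i$ with probability at least $0.6$. Hence
$$\mathbb E\,\big|\mathbb E[\sigma_i\mid U_i,\Omega']\big|\ge0.2. \tag{4}$$

**Step 2: factorization.** Fix a value $u$ of $U_i$ and a value $\omega=(z,\pi,(\sigma_j)_{j\neq i})$ of $\Omega'$. Let $\mathcal X\times\mathcal Y$ be the rectangle of $\pi$ for $Z=z$. Write $\psi_j=\frac12\nu\big(\sigma_j(x_j\cdot y_j-z_{jj})\big)$ for $j\ne i$. With $x_i=x$ and $y_i=y$, define
$$f(x)=\mathbb E_{x_{>i}}\Big[\mathbf 1_{\mathcal X}(X)\prod_{j\ge i,\ l>j}\mathbf 1\{x_j\cdot y_l=z_{jl}\}\prod_{j>i}\psi_j\Big],$$
$$g(y)=\mathbb E_{y_{<i}}\Big[\mathbf 1_{\mathcal Y}(Y)\prod_{j<i,\ l>j}\mathbf 1\{x_j\cdot y_l=z_{jl}\}\prod_{j<i}\psi_j\Big].$$
Every vector of Bob in the first formula is fixed by $u$, as is every vector of Alice in the second. So $f$ and $g$ are well defined, and for $\sigma=\pm1$,
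$$\Pr[\Omega'=\omega,\ \sigma_i=\sigma\mid u,x,y]=f(x)g(y)\cdot\tfrac12\nu\big(\sigma(x\cdot y-z_{ii})\big). \tag{5}$$
We suppress the dependence of $f,g$ on $u,\omega$. For fixed $u,x,y$ and any fixed value $\zeta$,
$$\sum_{\omega:\ z_{ii}=\zeta}f(x)g(y)\le1. \tag{6}$$
To see this, fix $X,Y$ inside the expectations. Sum first over $\pi$, then over the off-diagonal entries of $z$, and then over the pairs $(z_{jj},\sigma_j)$ for $j\ne i$. Each sum contributes a factor of at most 1.

Let $\mu=\mu_u(\omega)=\Pr[\Omega'=\omega\mid u]$. By (5), inequality (4) reads
$$\mathbb E_u\sum_{\omega:\ \mu>0}\big|\mathbb E_{x,y}\,f(x)g(y)\,\tau(x\cdot y-z_{ii})\big|\ge0.2. \tag{7}$$

**Step 3: truncation.** Set $\Lambda=B^{h/16+2}$. Call an outcome *heavy* if $f(x_i)g(y_i)>\Lambda\mu$. Consider the random variable
$$\iota=\log\frac{f(x_i)g(y_i)\rho(e_i)}{\mu}.$$
By (5), it is the logarithm of $\Pr[\omega\mid u,x_i,y_i]/\Pr[\omega\mid u]$ at the sampled outcome. Thus $\mathbb E\,\iota=\mathrm I(x_i,y_i;\Omega'\mid U_i)\le I_i$ and $\mathbb E\,2^{-\iota}\le1$. Since $\max(-\iota,0)\le2^{-\iota}$, we get $\mathbb E\max(\iota,0)\le I_i+1$.

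A heavy outcome has $\iota>(h/16)\log B$ or $\rho(e_i)<B^{-2}$. The latter has probability at most $2hB\cdot B^{-2}\le0.001$. Markov's inequality gives
$$\Pr[\text{heavy}]\le\frac{16(I_i+1)}{h\log B}+0.001. \tag{8}$$

Every nonzero value of $f$ lies between $B^{-hk}(B^{-h}/2)^k\ge B^{-3hk}$ and 1. For integers $0\le a\le3hk\log B$, define
$$\mathcal R_a=\{x:2^{-a-1}<f(x)\le2^{-a}\}\times\{y:g(y)\le2^{a+1}\Lambda\mu\}.$$
These rectangles are disjoint, and there are at most $B^2$ of them. They cover all pairs with $0<f(x)g(y)\le\Lambda\mu$. On each of them, $\sup f\cdot\sup g\le2\Lambda\mu$.

**Step 4: bounding the bias.** We split the left side of (7) into three contributions.

- Pairs outside $\bigcup_a\mathcal R_a$ contribute at most $\Pr[\text{heavy}]$, by (5) and $|\tau|=\rho$.
- Inside the rectangles, $\tau_0$ contributes at most $\mathbb E_{u,x,y}\sum_\omega f(x)g(y)|\tau_0(x\cdot y-z_{ii})|$. By (6), this is at most $\|\tau_0\|_1\le0.01$.
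- Inside the rectangles, $\tau_1$ contributes at most $\mathbb E_u\sum_\omega B^2\cdot2\Lambda\mu\cdot B^{-h/8}$, by Lemma 6.3. This equals $2B^{4-h/16}\le0.001$.

Together with (8), this gives $16(I_i+1)/(h\log B)\ge0.188$, so $I_i\ge h\log B/100$. By (2) and (3),
$$C\ge\frac{kh\log B}{200}-4k^2\log B\ge\frac{kh\log B}{400}.\qquad\square$$

*Proof of Theorem 5.2.* For the upper bound, Alice sends her rows. For the lower bound, take $h=d/2$, $k=\lfloor h/1600\rfloor$ and $B=2^{\lfloor L/3\rfloor}\ge10^8h^2$. View $X,Y$ as $k\times h$ matrices. Then $Z-XY^T$ is lower triangular with diagonal entries $-e_i$, so
$$\det\begin{pmatrix}I_h&Y^T&0\\X&Z&0\\0&0&I_{h-k}\end{pmatrix}=(-1)^k\prod_ie_i\ne0 .$$
Bob knows the first $h$ rows and Alice knows the rest. All entries are at most $B^3\le2^L$ in absolute value. Theorem 6.2 gives the bound $\Omega(d^2L)$. □

## 7 THE HARD DATASETS

### 7.1 The Linear System

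Assume (1) and fix a schedule. Let
$$h=\lfloor d/2\rfloor,\qquad1\le k\le h/1600,\qquad B\ge10^8md^5,\qquad c=B^2,$$
and consider an instance of $\mathsf{TS}(k,h,B)$. Choose distinct features $\mathsf v_0,\dots,\mathsf v_k,\mathsf u_1,\dots,\mathsf u_h,q$ in $[d]$, and write $p=\mathsf v_0$.

Define two $d\times d$ matrices, whose unspecified entries are zero.

- Alice's matrix is $\Phi_1$. For $i\in[k]$, its row $\mathsf v_{i-1}$ contains $c\,x_i$ in columns $\mathsf u_1,\dots,\mathsf u_h$, and $-Z_{ij}$ in column $\mathsf v_j$ for $i\le j\le k$.
- Bob's matrix is $\Phi_2$. For $j\in[k]$, its column $\mathsf v_j$ contains $c\,y_j$ in rows $\mathsf u_1,\dots,\mathsf u_h$.

All their entries are at most $cB$ in absolute value. Put
$$M=c^2I-\Phi_1-\Phi_2,\qquad\Gamma=I+(\vec\delta_p+\vec\delta_q)(\vec\delta_p+\vec\delta_q)^T .$$
We have $\Gamma\Phi_2=\Phi_2$ and $\Phi_1^T\Phi_2=0$. Hence $M^T\Gamma M=c^4\Gamma+R_1+R_2$, where
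$$R_i=\Phi_i^T\Gamma\Phi_i-c^2(\Phi_i^T\Gamma+\Gamma\Phi_i)\qquad(i=1,2).$$
Alice knows $R_1$ and Bob knows $R_2$. These are symmetric integer matrices, with entries bounded in absolute value by
$$3dc^2B^2+6c^3B\le9c^4/B. \tag{9}$$

Next we fix a public vector $\vec a$. Treat $\{p,q\}$ as one item and each other feature as its own item. Order these $d-1$ items so that exactly $d_1-1$ of them come after $\{p,q\}$. Give the features of the $r$-th item the value $100d+10r$. Thus $a_p=a_q$, and all values lie in $[100d,110d]$.

**Lemma 7.1.** *Let $\alpha>0$, and suppose that*
$$A=\alpha c\,M^T\Gamma M,\qquad\vec b=\alpha\big(M^T\Gamma M\vec a+c^4\vec\delta_{\mathsf v_k}\big).$$
*Then IR has margin $B^{-8k}$. The set $F_T$ contains exactly one of $p,q$, and it contains $p$ if and only if $\prod_i\sigma_i=1$. This feature has the largest absolute weight in $\vec w_{F_T}$.*

*Proof.* The matrix $M$ is strictly diagonally dominant. Let $\vec\xi$ be the solution of $M\vec\xi=c^2\vec\delta_{\mathsf v_k}$. Write $v_j$ for its coordinate at $\mathsf v_j$, and $\vec u$ for its coordinates at $\mathsf u_1,\dots,\mathsf u_h$. All other coordinates vanish, $v_k=1$, and $\vec u=c^{-1}\sum_{j\ge1}y_jv_j$. Substituting into row $\mathsf v_{i-1}$, the terms with $j>i$ cancel, and we obtain
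$$c^2v_{i-1}=e_iv_i+\sum_{1\le j<i}(x_i\cdot y_j)\,v_j. \tag{10}$$

We claim that $v_{i-1}=r_iv_i$, where $r_i$ has sign $\sigma_i$ and $c^{-3}\le|r_i|\le1$. Suppose this holds for all smaller indices. Then the sum in (10) equals $\kappa v_{i-1}$ for some $\kappa$ with $|\kappa|\le kB^3\le c^2/2$. We may thus take $r_i=e_i/(c^2-\kappa)$, and the claim follows from $1\le|e_i|\le hB$. Consequently,
$$\|\vec\xi\|_\infty\le1,\qquad\xi_q=0,\qquad\operatorname{sign}\xi_p=\prod_i\sigma_i,\qquad|\xi_p|\ge c^{-3k}.$$

*The first iteration.* Row $\mathsf v_k$ of $M$ is $c^2\vec\delta_{\mathsf v_k}^{\,T}$, so $M^T\Gamma M\vec\xi=c^4\vec\delta_{\mathsf v_k}$. Therefore $\vec w_{[d]}=(\vec a+\vec\xi)/c$. By the choice of $\vec a$, IR keeps the $d_1-1$ features that come after $\{p,q\}$, together with the heavier of $p$ and $q$. The gap between kept and removed weights is $|\xi_p|/c\ge B^{-6k-2}\ge B^{-8k}$.

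*Later iterations.* Let $F$ contain exactly one of $p,q$, denoted $p^*$. Then $\Gamma_F$ is diagonal, with entry 2 at $p^*$ and 1 elsewhere. Let $\vec a^*$ agree with $\vec a_F$, except that $a^*_{p^*}=\frac32a_p\ge150d$. Then $\Gamma_F\vec a^*=(\Gamma\vec a)_F$.

Put $\bar R=(R_1+R_2)/c^4$. By (9), $\|\bar R\|_\infty\le18d/B\le1/(1000d)$. The equation $A_F\vec w_F=\vec b_F$ becomes
$$(\Gamma_F+\bar R_F)(c\,\vec w_F-\vec a^*)=(\Gamma\vec\xi)_F+\big(\bar R(\vec a+\vec\xi)\big)_F-\bar R_F\,\vec a^* .$$
The right side has maximum norm at most $2+0.3$. The matrix on the left has an inverse with $\|\cdot\|_\infty$ norm at most $1.01$. Hence $\|c\,\vec w_F-\vec a^*\|_\infty\le3$.

Distinct coordinates of $\vec a^*$ differ by at least 10. So the weights in $\vec w_F$ are positive, differ by at least $4/c$, and are largest at $p^*$. By induction, $p^*$ is never removed. □

### 7.2 Realizing the System by Records

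We now show that every small integer perturbation of a suitable base matrix arises from a legal dataset. Let $E=\lfloor Q/(10^4d^3)\rfloor$. By (1), $E\ge100d^3$.

**Lemma 7.2.** *Assume (1). Let $D\in[Q/40,Q/20]$ and $\lambda'\in\{\lfloor\lambda/m\rfloor,\lceil\lambda/m\rceil\}$ be integers. Let $\Delta$ be a symmetric integer matrix and $\vec g$ an integer vector, with all entries at most $E$ in absolute value. Then some dataset of $n_0$ records has statistics*
$$A^j=D\Gamma-\lambda'I+\Delta,\qquad\vec b^j=\vec g .$$
*Moreover, the eigenvalues of $A^j+(\lambda/m)I$ lie in $[Q/50,Q/5]$.*

*Proof.* The eigenvalues of $\Gamma$ are 1 and 3, and $\|\Delta+(\lambda/m-\lambda')I\|\le dE+1$. This proves the last assertion.

Let $d'\in[d,2d)$ be a power of two. Write the positive integer $D-\lambda'-100dE$ as $ad'+a'$, with $0\le a'<d'$. Then
$$A^j=ad'I+D(\vec\delta_p+\vec\delta_q)(\vec\delta_p+\vec\delta_q)^T+G,\qquad G=(100dE+a')I+\Delta .$$
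The diagonal entries of $G$ lie in $[99dE,200dE]$.

The first $d$ columns of a Hadamard matrix of order $d'$ have Gram matrix $d'I$. By Fact 3.2, integer multiples of this block realize $ad'I$ with at most $D/P^2+8d$ records. Multiples of $\vec\delta_p+\vec\delta_q$ realize the second term with at most $D/P^2+4$ records. These records have response zero, and there are at most $0.3n_0+4\le n_0/2$ of them. It remains to realize $(G,\vec g)$ with at most $n_0/2$ records, since we can pad with zero records. Write $G_{i,d+1}=g_i$.

*Case I: $n_0\ge32d^2$.* Realize each $G_{il}$ with $i<l\le d+1$ by multiples of $\vec\delta_i\pm\vec\delta_l$, using Fact 3.2. This adds at most $dE$ to each diagonal entry. Complete the diagonal with multiples of the vectors $\vec\delta_i$. The number of records is at most $201d^2E/P^2+8d^2\le n_0/2$.

*Case II: $n_0<32d^2$.* Here $P^2>Q/(32d^2)\ge200dE$. Put $H=\lfloor(40dE)^{1/4}\rfloor$ and $V=H^2/(6d)$. Then $H\ge6d$, $V\ge H$, and $12dE\le H^4\le40dE$.

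For $i=1,\dots,d$ in turn, we create three records that vanish before coordinate $i$. Their $i$-th coordinates are $1$, $H$ and $H^2$, and their later coordinates will be bounded by $V$. For each $l>i$, subtract from $G_{il}$ the contribution of all earlier records. The remainder has absolute value at most
$$E+3dV^2\le H^4/(6d)=H^2V .$$
It can therefore be written as $\gamma_0+\gamma_1H+\gamma_2H^2$, with integers $|\gamma_0|,|\gamma_1|,|\gamma_2|\le V$. These integers are the $l$-th coordinates of the three new records. Later records vanish at coordinate $i$, so the entry $(i,l)$ stays correct.

These records add at most $1+H^2+H^4+3dV^2\le2H^4\le G_{ii}$ to the $i$-th diagonal entry. As $G_{ii}\le P^2$, four multiples of $\vec\delta_i$ complete that entry. All coordinates are at most $P$ in absolute value, and we have used at most $7d\le n_0/2$ records. □

## 8 LOWER BOUND ANALYSIS

The following lemma says that random shares of zero hide which owner carries a small increment.

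**Lemma 8.1.** *Let $\vec r$ be uniform among the integer vectors in $[-K,K]^m$ with sum zero, where $K\ge1$ is an integer. For $j\ne j'$ and an integer $z$, the laws of $\vec r$ and $\vec r+z(\vec\delta_j-\vec\delta_{j'})$ have statistical distance at most $2|z|/K$.*

*Proof.* By the triangle inequality it suffices to take $z=1$. The distance is then the probability that the shift leaves the support. Fix the other $m-2$ coordinates, with sum $-a$ where $|a|\le2K$. There are $2K+1-|a|$ choices for $(r_j,r_{j'})$, and exactly one leaves the support when shifted.

Let $n(a)$ count the settings of the other coordinates with sum $-a$. The distance equals
$$\frac{\sum_{|a|\le2K}n(a)}{\sum_{|a|\le2K}(2K+1-|a|)\,n(a)} .$$
The sequence $n(a)$ is a convolution of symmetric unimodal sequences, so it is symmetric and nonincreasing in $|a|$. The terms with $|a|\le K$ therefore make up at least half the numerator. Each has a coefficient greater than $K$ in the denominator. □

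*Proof of the lower bound in Theorem 5.1.* Suppose that a protocol selects on $\mathcal T_t$, with expected upload at most $U$ on every input in $\mathcal T_t$.

**Parameters.** Put
$$h=\lfloor d/2\rfloor,\qquad B=2^{\lfloor\min\{t/8,\;L/11\}\rfloor},\qquad k=\Big\lfloor\min\Big\{\frac h{1600},\frac t{8\log B}\Big\}\Big\rfloor\ge1 .$$
By (1) and the assumption on $t$, we have $B\ge(md)^8\ge10^8md^5$, so Theorem 6.2 and Section 7.1 apply. Also $B^{-8k}\ge2^{-t}$ and $Q\ge B^{11}\ge20c^5$. Finally,
$$kh\log B=\Omega\big(d\min\{t,dL\}\big). \tag{11}$$
Let $S=\lfloor Q/(20c^5)\rfloor$ and $D=Sc^5\in[Q/40,Q/20]$. Write $\lambda=\sum_j\lambda_j$, with each $\lambda_j\in\{\lfloor\lambda/m\rfloor,\lceil\lambda/m\rceil\}$.

**The inputs.** A *pair* will mean a symmetric integer matrix together with an integer vector. It has at most $d^2$ free entries. Sample an instance of $\mathsf{TS}(k,h,B)$, and define the pairs
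$$J_0=\big(0,\ Sc^4(\Gamma\vec a+\vec\delta_{\mathsf v_k})\big),\qquad J_i=\big(mSc\,R_i,\ mS\,R_i\vec a\big)\quad(i=1,2).$$
The pair $J_0$ is public, and its entries are bounded by $331dD/c\le E/4$. Alice knows $J_1$ and Bob knows $J_2$. By (9) and $c\ge110d^2$, their entries are bounded by
$$9mD/B\le Q/(2\cdot10^8d^5)\le E/4. \tag{12}$$

Let $K=\lfloor E/2\rfloor\ge Q/(4\cdot10^4d^3)$. Sample $m$ mask pairs with sum zero, using the distribution of Lemma 8.1 independently for each free entry.

For $j\ne j'$, define an input distribution $\mathcal D_{j,j'}$ as follows. Each owner starts with $J_0$ plus her mask. Owner $j$ adds $J_1$, and owner $j'$ adds $J_2$. Each owner $o$ now has a pair $(\Delta,\vec g)$ with entries bounded by $E$. She converts it to a dataset by a fixed rule given by Lemma 7.2, with $\lambda'=\lambda_o$.

The masks cancel, so the merged system is that of Lemma 7.1 with $\alpha=mS$. Every sampled input is thus in $\mathcal T_t$, and its selected set reveals $\prod_i\sigma_i$.

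**Choosing two owners.** Group the owners into $\lfloor m/2\rfloor\ge m/3$ disjoint couples $(1,2),(3,4),\dots$. Under $\mathcal D_{1,2}$, some couple $(j,j')$ writes at most $3U/m$ bits in expectation. Call an execution *bad* if its output is wrong, or if this couple writes more than $60U/m$ bits. Under $\mathcal D_{1,2}$, an execution is bad with probability at most $1/3+1/20$.

To pass from $\mathcal D_{1,2}$ to $\mathcal D_{j,j'}$, we move $J_1$ from owner 1 to owner $j$, and $J_2$ from owner 2 to owner $j'$. Condition on the instance of $\mathsf{TS}$. By Lemma 8.1 and (12), the statistical distance is at most
$$2d^2\cdot\frac2K\cdot\frac{Q}{2\cdot10^8d^5}<10^{-3}.$$
So under $\mathcal D_{j,j'}$, an execution is bad with probability less than $0.4$.

**The simulation.** Alice and Bob sample the masks and the protocol's coins publicly. Alice plays owner $j$ and Bob plays owner $j'$. Both know the inputs of all other owners, so only the bits written by these two need to be communicated. They stop before exceeding $60U/m$ bits, and answer $+1$ exactly when the protocol has output a set containing $p$.

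This solves $\mathsf{TS}(k,h,B)$ with error below $0.4$. Theorem 6.2 gives $60U/m\ge kh\log B/400$, and (11) completes the proof. □

*Remark 8.2 (Approximating the output model).* Let $\vec w$ be the output model of IR, padded with zeros. In our instances one of $w_p,w_q$ is zero and the other equals $\|\vec w\|_\infty$. The same lower bound therefore holds for computing any $\vec w'$ with $\|\vec w'-\vec w\|_\infty<\frac12\|\vec w\|_\infty$.

## 9 UPPER BOUND ANALYSIS

Both protocols use standard methods. We include them to show that the lower bound is tight.

*Proof of Theorem 5.1(a).* Without privacy, each owner sends $(A^j,\vec b^j)$.

For privacy, she splits each entry into two additive shares modulo $2^{\lceil L\rceil+2}$, and sends one share to each server. This takes $O(d^2L)$ bits. The servers use Yao's protocol [19] to evaluate a polynomial-size circuit that reconstructs the statistics and runs IR in exact arithmetic. They then announce the output. A corrupted server sees uniform shares from the honest owners, and its view of Yao's protocol can be simulated from its shares and the output. The owners receive only the output. □

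*Proof of Theorem 5.1(b).* We use quantized gradient descent, as in [3, 16]. Consider an iteration with feature set $F$, and let $f=|F|$. Define
$$\nabla_j(\vec w)=\frac5Q\Big(\big(A^j_F+\tfrac\lambda mI\big)\vec w-\vec b^j_F\Big).$$
The linear part of each $\nabla_j$ has spectrum in $[1/10,1]$. The same holds for their average, which vanishes at $\vec w_F$. Since $\|\nabla_j(0)\|_2\le5\sqrt d$, we have $\|\vec w_F\|_2\le50\sqrt d$.

Set $\varepsilon_r=50\sqrt d\,(0.95)^r$ and $\vec w^{\,0}=0$. In step $r$, owner $j$ rounds $\nabla_j(\vec w^{\,r})$ to the cubic grid of spacing $\varepsilon_r/(10\sqrt f)$. Call the result $\vec g_{j,r}$. The rounding error has Euclidean norm at most $\varepsilon_r/20$. Everyone sets $\vec w^{\,r+1}=\vec w^{\,r}-\frac1m\sum_j\vec g_{j,r}$. By induction,
$$\|\vec w^{\,r+1}-\vec w_F\|_2\le0.9\,\varepsilon_r+\varepsilon_r/20=\varepsilon_{r+1}.$$

It follows that $\|\vec g_{j,r}-\vec g_{j,r-1}\|_2\le3\varepsilon_r$, where $\vec g_{j,-1}=0$. A ball of radius $\varrho$ in $\mathbb R^f$ has volume at most $(\varrho\sqrt{2\pi e/f})^f$. Comparing volumes shows that a ball of radius $3\varepsilon_r$ contains at most $(30.5\sqrt{2\pi e})^f\le2^{7f}$ grid points. So each owner can specify $\vec g_{j,r}$ with $7f$ bits.

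After $O(t+\log d)=O(t)$ steps the error is below $2^{-t-1}$. By the margin promise, the approximation then identifies the features that IR keeps. Summing over owners and iterations gives upload $O(mWt)$. □

## 10 CONCLUSIONS

Under conditions (1), finding the features selected by iterated ridge requires $\Theta(md^2L)$ bits from the data owners in the worst case. The large plaintext modulus of SIR accounts for a factor of $\Theta(d)$ in its upload that can be avoided. The cost of the Gram matrices remains, even with interaction, well-conditioned data and no privacy. A margin of $2^{-t}$ helps when $t\ll dL$, and Theorem 5.1 determines by how much for schedules of linear work.

These are asymptotic worst-case results, and their constants do not reach the 40-feature experiments of [2]. They concern protocols that reproduce the choices of IR, as the correctness definition of [2] requires. They do not apply to a protocol that may return a different feature set of similar loss.

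Two questions remain open. For schedules with $W\gg d$ and margins with $t\ll dL$, our lower bound $\Omega(mdt)$ does not match the upper bound $O(m\min\{Wt,d^2L\})$. We also do not know whether the upload $O(mWt)$ can be attained privately with constant overhead.
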